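# Attainable Efficiency Bounds for the Semiparametric Inner Envelope in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Kang and Liu [8] proposed a kernel estimator of the inner envelope spaces and stated that it is semiparametrically efficient. However, their bandwidth conditions cannot be met when all three spaces are nontrivial, and their efficient score omits a term. We correct the score and construct an estimator that reaches the efficiency bound for any fixed numbers of responses and regressors, with the envelope dimensions unknown. In the responses, the only smoothness needed is finite Fisher information. In the $p$ regressors, the Hölder exponents $\alpha\ge\beta>0$ of the conditional mean and the conditional law must satisfy $\alpha+\beta>p/2$. This threshold is sharp. Below it we find the exact local asymptotic minimax covariance, which takes two further values separated by $\alpha=p/4$, and we attain both.

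## 1. Introduction

### 1.1 Background

Cook, Li and Chiaromonte [4] introduced envelopes to remove immaterial variation from the regression of a response $Y\in\mathbb R^r$ on regressors $X\in\mathbb R^p$. Su and Cook [15] then introduced the inner envelope, which can help when the envelope is the whole space. Both papers work with a normal linear model.

Ma, Kang and Liu [8] defined the inner envelope through independence conditions alone. Their main theorem (Theorem 2 there) asserts that a kernel plug-in estimator of the three underlying subspaces is efficient when their dimensions are known. Section 2.3 shows that its hypotheses exclude every model with three nontrivial subspaces.

Other work on envelopes beyond the linear model treats different targets: envelopes defined by conditional moments [19], predictor envelopes [9] and prediction risk [7]. To our knowledge, none of it settles whether the inner envelope can be estimated efficiently.

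### 1.2 Our Contributions

Let $\alpha\ge\beta>0$ be the smoothness, in $x$, of the conditional mean and the conditional characteristic function of $Y$. We define three explicit information matrices $I_1\preceq I_2\preceq I_3$, where $I_3$ is the semiparametric efficient information, and prove the following.

| Smoothness | Optimal asymptotic covariance |
|---|---|
| $\alpha+\beta>p/2$ | $I_3^{-1}$ |
| $\alpha>p/4$ and $\alpha+\beta<p/2$ | $I_2^{-1}$ |
| $\alpha<p/4$ | $I_1^{-1}$ |

Each entry is both a local asymptotic minimax lower bound and the limiting covariance of an explicit estimator. The thresholds do not involve $r$. The estimators use no density estimate, and $X$ need not have a density. They also select the envelope dimensions at no asymptotic cost, a question left open in [8].

Our work draws on several earlier ideas.

- Series residuals have a bias that is a product of two approximation errors. This is due to Donald and Newey [5]; see also [3, 10].
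- Regularized weighting of a continuum of moments is due to Carrasco and Florens [2]. Starck [14] applies it to independent component analysis.
- Our preliminary criterion combines kernel dependence measures like those of [6, 18].
- Ritov and Bickel [11] and Robins and Ritov [12] showed that information bounds can be unattainable. Our lower bound builds on the two-mixture construction of Robins et al. [13], who found the threshold $p/2$ for the expected conditional covariance. We prove local asymptotic normality of such mixtures and identify the scores they generate, which yields exact constants.

Section 2 reviews the model and the difficulties in [8]. Section 3 gives the assumptions and moment conditions, and Section 4 the main results. Section 5 covers computation and examples, Section 6 discusses limitations, and Section 7 contains the proofs.

## 2. Preliminaries

### 2.1 Notation

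We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $\otimes$ for tensor products and $^*$ for adjoints. The data $(Y_i,X_i)$, $i\le n$, are i.i.d. Throughout,
$$\delta_n=e^{-\sqrt{\log n}},\qquad h=(n\delta_n)^{-1/p},\qquad \lambda=1/\log n .$$

For a unit cube $B\subset\mathbb R^p$ with center $x_B$, the Hölder–Zygmund norm of order $s>0$ is
$$\|F\|_{s,B}=\sup_B\|F\|+\sup_{x,v}\|\Delta_v^{\lfloor s\rfloor+1}F(x)\|/\|v\|^s ,$$
where $\Delta_v$ is the difference operator and all points used lie in $B$. For noninteger $s$ this is equivalent to the usual Hölder norm. These spaces decrease with $s$, and multiplication is bounded on each [16]. On a subcube of side $h$, some polynomial of degree $\lfloor s\rfloor$ approximates $F$ uniformly within $C\|F\|_{s,B}h^s$ [1].

### 2.2 Review: The Semiparametric Inner Envelope

A *frame* is an orthogonal matrix $O=(O_1,O_2,O_3)$ whose blocks have $u$, $d$ and $d_0=r-u-d$ columns. Empty blocks are allowed. Its *decomposition* is the triple $(\mathcal S_1,\mathcal S_2,\mathcal S_3)$ of column spaces. Write $T=O^{\mathsf T}Y=(U,V,W)$ and $Z=(V,W)$. The model of [8] consists of two conditions.

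**Condition 1.** $W$ is independent of $X$.

**Condition 2.** $U$ and $Z$ are independent given $X$.

Together they make $W$ independent of $(U,X)$. The conditional density of $T$ at $t=(t_1,t_2,t_3)$ factors as $\eta(t\mid x)=f(t_1\mid x)\,g(t_2,t_3\mid x)$. We write $\eta_3$ for the density of $W$. The orthogonal complement of the nuisance tangent space, found in [8], is
$$\Lambda^\perp=\{F\in L^2:\ E(F\mid U,X)=0,\ E(F\mid Z,X)=E(F\mid W,X),\ E(F\mid W)=0\}.$$

### 2.3 Problem: The Bandwidth Conditions and the Score

Theorem 2 of [8] requires a bandwidth $h_n$ with $nh_n^8\to0$ and $nh_n^{2(1+s)}\to\infty$, where $s=\max(r+p-u,\,p+u)$. These limits force $s\le2$. But $s\ge p+d+d_0$, so no such bandwidth exists once $\mathcal S_2$ and $\mathcal S_3$ are both nontrivial.

There is a second difficulty. Put $\Delta=E(V\mid W,X)-E(V\mid W)$. For rotations between $\mathcal S_2$ and $\mathcal S_3$, the score in [8] is $\Delta(\nabla\log\eta_3)^{\mathsf T}$. Let $X$ be uniform on $[-1,1]$ and $V=XW+N$, where $W,N$ are standard normal and $X,W,N$ are independent. That score is then $-XW^2$. Its conditional mean given $X$ is $-X$, so it is not in $\Lambda^\perp$. Lemma 1 gives the correct score, $X(1-W^2)$.

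## 3. A Moment Approach to the Inner Envelope

### 3.1 Target parameters and assumptions

Let $P$ be the law of $(Y,X)$. Put $m(x)=E(Y\mid X=x)$, $\varepsilon=Y-m(X)$ and $\varphi(\omega\mid x)=E(e^{i\omega^{\mathsf T}Y}\mid X=x)$.

**Assumption 1** (Identifiability). Among the decompositions satisfying Conditions 1 and 2, exactly one maximizes $(d_0,u)$ lexicographically.

This holds whenever the largest subspaces required in [8] exist. That decomposition is our target, and we fix a frame $O_0$ for it. Unless another frame is named, $U,V,W$ refer to $O_0$.

Let $q=ud+ud_0+dd_0\ge1$. For $\theta=(\theta_{12},\theta_{13},\theta_{23})\in\mathbb R^q$, let $A(\theta)$ be the skew-symmetric matrix with these upper blocks and zero diagonal blocks. Nearby decompositions are those of $O_0e^{A(\theta)}$, for a unique small $\theta$. The delta method transfers our results to any other smooth coordinates, including those of [8].

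**Assumption 2** (Finite information). The density $\eta$ exists, $\sqrt{\eta(\cdot\mid x)}$ has a square integrable weak gradient, and $\phi=-\nabla_t\eta/\eta=(\phi_U,\phi_V,\phi_W)$ satisfies $E\{(1+\|Y\|^2)\|\phi\|^2\}<\infty$.

**Assumption 3** (Moments and smoothness). For some $\alpha\ge\beta>0$ and $L\ge1$, we have $Ee^{\|X\|/L}\le L$ and $E(\|\varepsilon\|^4\mid X)\le L$. Moreover, $m$ and $\varphi$ have versions on $\mathbb R^p$ such that, for all $B$ and $\omega$,
$$\|m\|_{\alpha,B}\le L(1+\|x_B\|)^L,\qquad \|\varphi(\omega\mid\cdot)\|_{\beta,B}\le L(1+\|x_B\|+\|\omega\|)^L .$$

Assumption 2 takes the place of the requirement in [8] that the densities be bounded away from zero with three derivatives. It allows normal and $t_5$ errors, but not densities that jump at the edge of their support.

Fix $L'>L$. Let $\mathcal N_n$ be the set of laws $Q$ that satisfy Assumptions 1–3 with $(\alpha,\beta,L')$, have the same dimensions as $P$, and obey
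$$\|\theta(Q)\|+\|Q-P\|_{\rm TV}\le\delta_n .$$
Here $\theta(Q)$ is the coordinate of the target of $Q$. In particular, $P\in\mathcal N_n$ and $\theta(P)=0$.

### 3.2 Generalized method of moments

For a vector $v$, let $\kappa(v)$ be the function $\omega\mapsto\cos(\omega^{\mathsf T}v)+\sin(\omega^{\mathsf T}v)$, regarded as an element of $L^2$ of the standard normal law. Then $\langle\kappa(v),\kappa(v')\rangle=e^{-\|v-v'\|^2/2}$, and every derivative of $\kappa$ is bounded. By Fourier uniqueness, a finite signed measure that integrates $\kappa$ to zero vanishes. Hence the functions $\langle w,\kappa(\cdot)\rangle$ are dense in $L^2$ of any probability law.

For a frame $O$, consider five pairs of features.

| Pair | $a$ | $b$ |
|---|---|---|
| 0 | $\kappa(U)$ | $\kappa(Z,X)$ |
| 1 | $\kappa(W)$ | $\kappa(U,X)$ |
| 2 | $U$ | $Z\otimes\kappa(X)$ |
| 3 | $U$ | $\kappa(Z,X)$ |
| 3′ | $Z$ | $\kappa(U,X)$ |

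Partition $\mathbb R^p$ into cubes of side $h$. Let $\Pi$ be the $n\times n$ least squares projection onto the values at $X_1,\dots,X_n$ of piecewise polynomials of degree $\lfloor p/2\rfloor$. For pair 1 only, let $\Pi$ project onto constants instead. Define the residuals $\hat a=(I-\Pi)a$ and $\hat b=(I-\Pi)b$.

Let $\hat\psi_i$ stack the products $\hat a_i\otimes\hat b_i$ over the pairs $\{0\}$, $\{1\}$, $\{1,2\}$ or $\{1,3,3'\}$, according as $k=0,1,2$ or $3$. The sample moments are
$$\hat G_k(O)=n^{-1}\sum_{i=1}^n\hat\psi_i(O).$$

## 4. Semiparametric Efficiency

### 4.1 Efficient scores

Rotating the frame gives the densities $\eta(e^{-A(\theta)}t\mid x)$. Their score $S$ satisfies $\theta^{\mathsf T}S=\phi^{\mathsf T}A(\theta)T$. Put
$$\varepsilon_U=U-E(U\mid X),\quad \bar V=E(V\mid W,X),\quad R=V-\bar V,\quad \phi_0=-\nabla\eta_3/\eta_3 .$$
Let $\Omega_U$ and $\Omega_R$ be the covariances of $\varepsilon_U$ and $R$ given $X$. Define closed subspaces $\mathcal K_1\subset\mathcal K_2\subset\mathcal K_3$ of $L^2(P)$ by
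$$\begin{aligned}
\mathcal K_1&=\{F(U,W,X):E(F\mid U,X)=E(F\mid W)=0\},\\
\mathcal K_2&=\mathcal K_1\oplus\{\varepsilon_U^{\mathsf T}C(X)R\in L^2(P):C\text{ measurable}\},\\
\mathcal K_3&=\mathcal K_1\oplus\mathcal K',\qquad \mathcal K'=\{F:E(F\mid Z,X)=E(F\mid U,W,X)=0\}.
\end{aligned}$$
Let $S^{(k)}$ be the projection of $S$ onto $\mathcal K_k$, and let $I_k=E\{S^{(k)}S^{(k)\mathsf T}\}$.

**Lemma 1.** *Under Assumptions 1–3, $\mathcal K_3=\Lambda^\perp$, so $S^{(3)}$ is the efficient score. The blocks of the three scores are*
$$\begin{aligned}
S^{(1)}_{12}&=\phi_U\{\bar V-E(V\mid X)\}^{\mathsf T}, & S^{(1)}_{13}&=\phi_U(W-EW)^{\mathsf T}-(U-EU)\phi_0^{\mathsf T},\\
S^{(2)}_{12}&=S^{(1)}_{12}+\Omega_U^{-1}\varepsilon_UR^{\mathsf T}-\varepsilon_UR^{\mathsf T}\Omega_R^{-1}, & S^{(2)}_{13}&=S^{(1)}_{13}-\varepsilon_UR^{\mathsf T}\Omega_R^{-1}E(R\phi_W^{\mathsf T}\mid X),\\
S^{(3)}_{12}&=S^{(1)}_{12}+\phi_UR^{\mathsf T}-\varepsilon_U\phi_V^{\mathsf T}, & S^{(3)}_{13}&=S^{(1)}_{13}-\varepsilon_U(\phi_W-\phi_0)^{\mathsf T},
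\end{aligned}$$
*and $S^{(k)}_{23}=\eta_3^{-1}\,\partial(\eta_3\Delta)/\partial t_3^{\mathsf T}$ for every $k$, where the derivative is weak.*

When $\Delta$ is smooth, the last block is $\partial\Delta/\partial t_3^{\mathsf T}-\Delta\phi_0^{\mathsf T}$. The first of these two terms is the one missing from [8].

### 4.2 Globally efficient estimator

Fix $k\in\{1,2,3\}$.

**Algorithm 1.**

1. Let $C_n(O)=\|\hat G_0(O)\|+n^{1/3}\|\hat G_k(O)\|$. Select the lexicographically largest $(d_0,u)$ for which $\min_OC_n(O)\le\lambda$. Let $\tilde O$ be a measurable minimizer with these dimensions.
2. Let $\hat D$ be the derivative of $\vartheta\mapsto\hat G_k(\tilde Oe^{A(\vartheta)})$ at zero. With $[v]=v\min\{1,\lambda^{-2}/\|v\|\}$, put
$$\hat\Sigma=n^{-1}\sum_i[\hat\psi_i(\tilde O)]\otimes[\hat\psi_i(\tilde O)],\qquad \hat w=(\hat\Sigma+\lambda I)^{-1}\hat D .$$
3. Return the decomposition of $\tilde Oe^{A(\hat\vartheta)}$, where $\hat\vartheta=-(\hat w^*\hat D)^{-1}\hat w^*\hat G_k(\tilde O)$.

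Let $\hat\theta_k$ be the coordinate of the output. Set $\hat\theta_k=0$ if a step fails or the coordinate is undefined.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $I_k$ is nonsingular. If $k=2$, suppose $\alpha>p/4$. If $k=3$, suppose $\alpha+\beta>p/2$. Then, under every sequence $Q_n\in\mathcal N_n$, the selected dimensions are correct with probability tending to one, and*
$$\sqrt n\{\hat\theta_k-\theta(Q_n)\}\xrightarrow{d}N(0,I_k^{-1}).$$

The case $k=3$, $Q_n=P$ is the conclusion sought in Theorem 2 of [8], with the corrected bound. If $m$ is linear, any $\beta>0$ suffices, for all $p$ and $r$. If $X$ takes finitely many values, the smoothness conditions hold automatically.

In two cases less smoothness is needed. If $Y$ is normal given $X$, Lemma 1 gives $I_2=I_3$, so $\hat\theta_2$ is efficient once $\alpha>p/4$. If $d=0$, which is the ordinary envelope, then $\mathcal K'=\{0\}$ and $\hat\theta_1$ is efficient for all $\alpha\ge\beta>0$.

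### 4.3 Local minimax bounds

The lower bound uses one more assumption.

**Assumption 4** (Data density). $X$ has a bounded Lebesgue density with bounded support $\mathcal X$. For every compact $K\subset\mathbb R^r$, $\eta$ is bounded away from zero on $K\times\mathcal X$.

A *loss* is a bounded, continuous, symmetric function $\ell\ge0$ on $\mathbb R^q$ with convex sublevel sets.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $I_3$ is nonsingular. Let $\alpha\ne p/4$ and $\alpha+\beta\ne p/2$, and set*
$$k=\begin{cases}1,&\alpha<p/4,\\ 2,&\alpha>p/4\text{ and }\alpha+\beta<p/2,\\ 3,&\alpha+\beta>p/2.\end{cases}$$
*If $I_k$ is nonsingular, then for every loss*
$$\lim_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{Q\in\mathcal N_n}E_Q\,\ell\big(\sqrt n\{\hat\theta-\theta(Q)\}\big)=E\,\ell\{N(0,I_k^{-1})\},$$
*where the infimum is over all estimators, and $\hat\theta_k$ attains the limit. If $I_k$ is singular, then for every estimator and every $M<\infty$,*
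$$\sup_{Q\in\mathcal N_n}Q\{\sqrt n\|\hat\theta-\theta(Q)\|>M\}\to1 .$$

The three regimes correspond to the restrictions that remain usable. Independence of $W$ and $(U,X)$ is always usable; it generates $\mathcal K_1$, which contains the moment functions of the GMM estimators in [8]. Zero conditional covariance of $U$ and $Z$ becomes usable when $\alpha>p/4$. The rest of the conditional independence becomes usable when $\alpha+\beta>p/2$.

## 5. Computational and Other Considerations

### 5.1 Computation

Every inner product in Algorithm 1 can be computed from $\Pi$, the data, and Gaussian Gram matrices and their derivatives. Steps 2 and 3 therefore reduce to linear algebra of size $n$. Step 1 is a nonconvex minimization over a compact set, and we make no claim about its cost. Apart from the choice of $k$, the algorithm does not depend on $\alpha$, $\beta$ or $L$.

### 5.2 Two examples

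Let $X$ be uniform on $[0,1]^p$, with first coordinate $X^{(1)}$. Put $m_1=\sqrt2\cos2\pi X^{(1)}$ and $m_2=\sqrt2\sin2\pi X^{(1)}$. Let $W,N$ be standard normal, with $X,W,N,\zeta$ independent. Both examples below satisfy Assumptions 1–4 for all $\alpha,\beta$. For Assumption 1, note that only multiples of $W$ have constant conditional mean, and among combinations of $U$ and $V$ only multiples of $U$ are independent of $W$ given $X$.

*Three distinct bounds.* Let $U=m_1+\zeta$ and $V=m_2+W+2N$, where $\zeta$ is $t_5$ scaled to unit variance. Then $E\phi_U^2=5/4$. By Lemma 1, $S^{(k)}_{23}=-m_2W$ is uncorrelated with the other two scores. For $k=1,2,3$, the information for $(\theta_{12},\theta_{13})$ is
$$\begin{pmatrix}5/4&1/4\\1/4&5/4\end{pmatrix},\qquad\begin{pmatrix}7/2&1\\1&3/2\end{pmatrix},\qquad\begin{pmatrix}9/2&1\\1&3/2\end{pmatrix}.$$
The optimal variances for $\theta_{12}$ are thus $5/6$, $6/17$ and $6/23$.

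*Loss of the root-$n$ rate.* Now let $\zeta$ be standard normal, $U=m_1+\zeta$ and $V=m_2+\sigma N$, where $\sigma^2=1+\tfrac12\sin W$. Then $S^{(1)}=(0,-m_1W,-m_2W)$, $S^{(2)}_{12}=0$ and $S^{(3)}_{12}=\zeta N(\sigma-\sigma^{-1})$. Hence $I_3$ is nonsingular, while $I_1$ and $I_2$ are singular. Efficient estimation is possible when $\alpha+\beta>p/2$. No estimator is locally uniformly root-$n$ consistent when $\alpha+\beta<p/2$.

## 6. Summary and Discussion

We gave an efficient estimator of the inner envelope with unknown dimensions, found the smoothness threshold for efficiency, and determined the best covariance below that threshold.

Some limitations remain. We do not determine the exact risk on the lines $\alpha=p/4$ and $\alpha+\beta=p/2$. Theorem 2 concerns neighborhoods, so an estimator may do better at an individual smooth law. The dimensions $p$ and $r$ are fixed and the responses are continuous. Finally, the tuning sequences were chosen for the proofs, and we have not studied finite-sample performance.

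## 7. Proofs

### 7.1 Proof of Lemma 1

By Conditions 1 and 2, the projections of $F$ onto the orthogonal spaces $\mathcal K_1$ and $\mathcal K'$ are
$$\begin{aligned}
F_1&=E(F\mid U,W,X)-E(F\mid U,X)-E(F\mid W)+EF,\\
F'&=F-E(F\mid Z,X)-E(F\mid U,W,X)+E(F\mid W,X).
\end{aligned}$$
Both spaces lie in $\Lambda^\perp$, and $F=F_1+F'$ for $F\in\Lambda^\perp$. Hence $\mathcal K_3=\Lambda^\perp$. If $F=a(U,X)b(Z,X)$, then $F'=\{a-E(a\mid X)\}\{b-E(b\mid W,X)\}$.

The blocks of $S$ are $\phi_UV^{\mathsf T}-U\phi_V^{\mathsf T}$, $\phi_UW^{\mathsf T}-U\phi_W^{\mathsf T}$ and $\phi_VW^{\mathsf T}-V\phi_W^{\mathsf T}$. Here $\phi_U$ is a function of $(U,X)$, and $\phi_V,\phi_W$ are functions of $(Z,X)$. Assumption 2 gives $\int(1+\|t\|)\|\nabla\eta\|\,dt<\infty$ for almost every $x$. Integrating $\nabla\eta=-\phi\eta$ therefore yields
$$E(\phi_U\mid X)=0,\qquad E(\phi_V\mid W,X)=0,\qquad E(\phi_W\mid W,X)=\phi_0,\qquad E\phi_0=0,$$
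$$E(\phi T^{\mathsf T}\mid X)=I,\qquad E(V\phi_W^{\mathsf T}\mid W,X)=-\eta_3^{-1}\,\partial(\eta_3\bar V)/\partial t_3^{\mathsf T}.$$
In particular, $E(S\mid X)=0$. Substituting these identities into the two projections gives $S^{(1)}$ and $S^{(3)}$.

To obtain $S^{(2)}$, regress the two factors of each product in $S^{(3)}-S^{(1)}$ on $\varepsilon_U$ and on $R$, conditionally on $X$. The stated formulas follow from $E(\phi_U\varepsilon_U^{\mathsf T}\mid X)=I$, $E(\phi_VR^{\mathsf T}\mid X)=I$ and $E(\phi_0R^{\mathsf T}\mid X)=0$. ∎

### 7.2 Three auxiliary lemmas

Constants $C,c>0$ do not depend on $n$. A sequence is *negligible* if it is $o_p(\lambda^j)$ for every $j$.

Call $(Q_n,\theta_n)$ *admissible* if $Q_n$ satisfies Assumption 3 with $L'$, Conditions 1 and 2 hold under $Q_n$ at $O_n=O_0e^{A(\theta_n)}$, and $\|\theta_n\|+\|Q_n-P\|_{\rm TV}\le\delta_n$. Every sequence in $\mathcal N_n$ is admissible. Fix an admissible sequence.

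Under $Q\in\{P,Q_n\}$, write $\bar a=E_Q(a\mid X)$ and $a^\circ=a-\bar a$. For pair 1, use the unconditional mean. Let $\psi$ stack the products $a^\circ\otimes b^\circ$, and let $G_{k,Q}(O)=E_Q\psi$. With dots denoting derivatives in the frame, every feature satisfies
$$\|a\|+\|\dot a\|\le C(1+\|Y\|),\quad \|\ddot a\|\le C(1+\|Y\|)^2,\quad \|a^\circ\|\le C(1+\|\varepsilon\|).\tag{1}$$
Assumption 3 gives $E_Q\|Y\|^4\le C$. Hence $G_{k,Q}$ has first and second derivatives bounded by $C$. Its derivative along $Oe^{A(\vartheta)}$ at zero is
$$D_Q(O)=E_Q(\dot a\otimes b^\circ+a^\circ\otimes\dot b).\tag{2}$$
Put $D=D_P(O_0)$. Let $\Sigma$ and $\Sigma_n$ be $E(\psi\otimes\psi)$ at $(P,O_0)$ and at $(Q_n,O_n)$. Finally, let $\Psi_Q=\|G_{0,Q}\|+\|G_{1,Q}\|$.

**Lemma 2.**

(a) *$\Psi_Q(O)=0$ if and only if Conditions 1 and 2 hold at $O$. In that case $G_{k,Q}(O)=0$ and $E_Q\|\psi\|^4\le C$ for all $k$.*

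(b) *$\sup_O\|G_{k,Q_n}-G_{k,P}\|$, $\|D_{Q_n}(O_n)-D\|$ and $\|\Sigma_n-\Sigma\|$ are negligible.*

(c) *$\Psi_P$ is bounded away from zero on frames with lexicographically larger $(d_0,u)$ than the target. The same holds on frames with the true dimensions whose decompositions lie outside a fixed neighborhood of the target.*

*Proof.* (a) By Fourier uniqueness, $G_{1,Q}=0$ says that $W$ is independent of $(U,X)$. Likewise, $G_{0,Q}=0$ says that $E\{\kappa(U)\mid Z,X\}=E\{\kappa(U)\mid X\}$, which is Condition 2. Under both conditions, $a^\circ$ and $b^\circ$ are centered and independent, given $X$ or, for pair 1, unconditionally. The remaining claims follow from (1).

(b) Fix a frame. For a measurable unit vector field $v(x)$,
$$E_P\langle v,\bar a_P-\bar a_Q\rangle=\int\langle v,a-\bar a_Q\rangle\,d(P-Q).$$
The conditional means are bounded by a fixed polynomial in $\|x\|$. The Cauchy–Schwarz inequality thus gives $E_P\|\bar a_P-\bar a_{Q_n}\|\le C\delta_n^{1/2}$. For pair 1, take $v$ constant.

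Couple $P$ and $Q_n$ so that the observations differ with probability at most $\delta_n$. Fourth moments are bounded, so by interpolation the two versions of each of $a^\circ,b^\circ,\dot a,\dot b$ are within $C\delta_n^c$ in $L^2$, uniformly in the frame. By (1), moving the frame from $O_0$ to $O_n$ adds at most $C\delta_n$. The claims for $G$ and $D$ now follow by Cauchy–Schwarz. The versions of $\psi$ at $(P,O_0)$ and $(Q_n,O_n)$ are within $C\delta_n^c$ in $L^1$, and are bounded in $L^4$ by (a). A second interpolation gives the claim for $\Sigma$.

(c) This follows from (a), Assumption 1, continuity and compactness. ∎

**Lemma 3.** *Let $k\ge1$ and $w_\lambda=(\Sigma+\lambda I)^{-1}D$. Then $w_\lambda^*D\to I_k$ and $w_\lambda^*\Sigma w_\lambda\to I_k$. If $I_k$ is nonsingular, $D$ is injective.*

*Proof.* Regard $\psi$ at $(P,O_0)$ as a function of $(t,x)$. By (2), $D\vartheta=-E\{\nabla_t\psi\cdot A(\vartheta)T\}$. The vector field $A(\vartheta)t$ has zero divergence and annihilates radial cutoff functions. Integration by parts with such cutoffs, followed by dominated convergence, gives $D=-E(\psi S^{\mathsf T})$.

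Define $\mathcal Tw=\langle w,\psi\rangle\in L^2(P)$, and let $\mathcal R_k$ be the closure of its range. We claim that $S$ projects onto $\mathcal R_k$ as $S^{(k)}$.

Since $W$ and $(U,X)$ are independent, $\mathcal K_1$ is the tensor product of their centered $L^2$ spaces. The density of the functions $\langle w,\kappa\rangle$ gives $\mathcal R_1=\mathcal K_1$.

Conditional variances are bounded, so pair 2 adds the closed span of the functions $\varepsilon_U^{\mathsf T}C(X)\{Z-E(Z\mid X)\}$ with $C$ bounded. Now $Z-E(Z\mid X)-(R,0)$ is a function of $(W,X)$ with conditional mean zero given $X$, and its contribution lies in $\mathcal K_1$. Hence $\mathcal R_2=\mathcal K_2$.

Finally, $\mathcal R_3\subset\Lambda^\perp$ by Condition 2. The map $b\mapsto\varepsilon_U\{b-E(b\mid X)\}$ is bounded on $L^2(Z,X)$, so the coordinates of all its values lie in $\mathcal R_3$. The same holds with $U$ and $Z$ exchanged. As $\mathcal K_1\subset\mathcal R_3$, Lemma 1 shows that the coordinates of $S^{(3)}$ lie in $\mathcal R_3$. This proves the claim.

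We have $\Sigma=\mathcal T^*\mathcal T$ and $D=-\mathcal T^*S$. By the spectral theorem,
$$\mathcal Tw_\lambda=-\mathcal T\mathcal T^*(\mathcal T\mathcal T^*+\lambda I)^{-1}S\to-S^{(k)}\quad\text{in }L^2(P),$$
which gives both limits. Also, $D\vartheta=0$ if and only if $\vartheta^{\mathsf T}S^{(k)}=0$. ∎

**Lemma 4.** *The following hold under $Q_n$.*

(a) *The sample means of the norms of the first two frame derivatives of $\hat\psi_i$ are $O_p(1)$, uniformly in the frame.*

(b) *At any deterministic sequence of frames, $n^{-1}\sum_i\|\hat\psi_i-\psi_i\|$ is negligible. So are $\hat G_k-G_{k,Q_n}$ and its first derivative.*

(c) *Under the smoothness conditions of Theorem 1, $\sqrt n\,\hat G_k(O_n)-n^{-1/2}\sum_i\psi_i(O_n)$ is negligible for $k\ge1$.*

*Proof.* Write $\|a\|_n^2=n^{-1}\sum_i\|a_i\|^2$ and $M=I-\Pi$. The matrix $M$ does not depend on the frame and is a contraction for $\|\cdot\|_n$. Part (a) follows from (1) and Cauchy–Schwarz.

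For the rest, cap $\alpha$ and $\beta$ at $p/2+1/4$. This preserves the strict inequalities in Theorem 1 and makes $\lfloor\alpha\rfloor\le\lfloor p/2\rfloor$. For pair 1, $\hat a_i-a_i^\circ$ is minus the sample mean of $a^\circ$. Then (b) is immediate, and the remainder in (c) is $O_p(n^{-1/2})$. Consider any other pair.

With probability tending to one, $\max_i\|X_i\|\le(\log n)^2$. Condition on such regressors. Counting occupied cubes shows that $K=\operatorname{rank}\Pi$ satisfies $K/n\le C(\log n)^{2p}\delta_n$, which is negligible.

At a fixed frequency, the conditional mean of a feature is a linear combination of real and imaginary parts of $m(x)$ or $\varphi(\omega\mid x)$, possibly multiplied by a factor $e^{iv^{\mathsf T}x}$. Apply the product and polynomial approximation bounds of Section 2.1 on each occupied cube. The constants grow polynomially in the frequency, so we may integrate against the normal law. This gives
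$$\|M\bar a\|_n\le C(\log n)^Ch^{s_a},\tag{3}$$
where $s_a=\alpha$ for $U$, $Z$ and $Z\otimes\kappa(X)$, and $s_a=\beta$ for the other features.

Also, $E\|\Pi a^\circ\|_n^2\le CK/n$. Thus $\hat a-a^\circ=M\bar a-\Pi a^\circ$ has negligible norm, and likewise for $b$. Since $M$ is an orthogonal projection, the derivative of $\hat G_k$ is $n^{-1}\sum_i(\dot a_i\otimes\hat b_i+\hat a_i\otimes\dot b_i)$. Part (b) follows from Cauchy–Schwarz, (1), (2) and Chebyshev's inequality.

The remainder in (c) equals
$$\frac1{\sqrt n}\sum_i\big\{(M\bar a)_i\otimes(M\bar b)_i+(M\bar a)_i\otimes b_i^\circ+a_i^\circ\otimes(M\bar b)_i\big\}-\frac1{\sqrt n}\sum_{i,j}\Pi_{ij}\,a_i^\circ\otimes b_j^\circ .$$
By (3), the first term is at most $C\sqrt n(\log n)^Ch^{s_a+s_b}$. This is negligible because $s_a+s_b>p/2$. At $O_n$, the $2n$ variables $a_i^\circ,b_j^\circ$ are conditionally independent and centered, with bounded conditional variances. The other three terms therefore have conditional second moments at most $C\|M\bar a\|_n^2$, $C\|M\bar b\|_n^2$ and $Cn^{-1}\sum_{i,j}\Pi_{ij}^2=CK/n$. All are negligible. ∎

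### 7.3 Proof of Theorem 1

*Dimensions and the preliminary estimator.* Lemmas 2(a) and 4 show that $\hat G_0(O_n)$ is negligible and $\hat G_k(O_n)=O_p(n^{-1/2})$. Hence $C_n(O_n)\le\lambda$ with probability tending to one.

By Lemmas 2(b) and 4(a,b) and a finite net argument, $\|\hat G_0\|+\|\hat G_1\|$ converges to $\Psi_P$ uniformly in probability. This sum is at most $C_n$. Lemma 2(c) now shows that the dimensions are selected consistently and that the decomposition of $\tilde O$ is consistent.

Changing bases within the three blocks acts isometrically on the features and on $\vartheta$, so it leaves the output unchanged. We may therefore take $\tilde O=O_ne^{-A(\vartheta)}$ with $\vartheta=o_p(1)$. By Lemmas 2(b) and 4,
$$\hat G_k(O_n)-\hat G_k(\tilde O)=D\vartheta+o_p(\|\vartheta\|).$$
The left side is $o_p(n^{-1/3})$ and $D$ is injective. Hence $\vartheta=o_p(n^{-1/3})$.

*The weights.* It follows that $\hat D-D$ and $n^{-1}\sum_i\|\hat\psi_i(\tilde O)-\psi_i(O_n)\|$ are negligible. The map $v\mapsto[v]\otimes[v]$ is $2\lambda^{-2}$-Lipschitz and bounded by $\lambda^{-4}$ in Hilbert–Schmidt norm. So $\hat\Sigma-E_{Q_n}([\psi]\otimes[\psi])$ is negligible.

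Truncation changes $\Sigma_n$ by at most $\lambda^4E\|\psi\|^4$. With Lemma 2, this gives $\|\hat\Sigma-\Sigma\|=O_p(\lambda^4)$. The resolvent identity then gives
$$\|\hat w-w_\lambda\|\le\lambda^{-1}\|\hat D-D\|+\lambda^{-2}\|\hat\Sigma-\Sigma\|\,\|D\|=o_p(1).$$
Since $\|w_\lambda\|\le C/\lambda$, Lemma 3 yields $\hat w^*\hat D\to I_k$ in probability.

*The update.* Taylor's theorem gives $\hat G_k(O_n)=\hat G_k(\tilde O)+\hat D\vartheta+O_p(n^{-2/3})$. By Lemma 4(c),
$$\sqrt n(\hat\vartheta-\vartheta)=-(\hat w^*\hat D)^{-1}n^{-1/2}\sum_iw_\lambda^*\psi_i(O_n)+o_p(1).$$
The summands are i.i.d. and centered, with fourth moments $O(\lambda^{-4})$. Their covariance $w_\lambda^*\Sigma_nw_\lambda$ tends to $I_k$ by Lemmas 2(b) and 3. Lyapunov's theorem gives the limit $N(0,I_k^{-1})$.

The output frame is $O_ne^{-A(\vartheta)}e^{A(\hat\vartheta)}=O_ne^{A(\hat\vartheta-\vartheta)}+o_p(n^{-1/2})$. The coordinate map is smooth near $O_0$, and $O_n\to O_0$. Hence $\hat\theta_k-\theta_n=\hat\vartheta-\vartheta+o_p(n^{-1/2})$. ∎

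### 7.4 Proof of Theorem 2

Theorem 1 holds along every sequence in $\mathcal N_n$, which gives the upper bound. For the lower bound we use two standard results [17, Lemma 3.10.11 and Theorem 3.11.5].

- **(L1)** If densities satisfy $\sqrt n(\sqrt{p_n}-\sqrt{p_0})\to\frac12F\sqrt{p_0}$ in $L^2$, their $n$-sample log likelihood ratio is $n^{-1/2}\sum_iF_i-\frac12EF^2+o_p(1)$ under $p_0$.
- **(L2)** Suppose experiments indexed by $\tau\in\mathbb R^q$ have log likelihood ratios $\tau^{\mathsf T}\Gamma_n-\frac12\tau^{\mathsf T}J\tau+o_p(1)$ under $\tau=0$, where $\Gamma_n\to N(0,J)$ in law and $J$ is nonsingular. Then any estimators $\hat\tau$ satisfy
$$\sup_{H\text{ finite}}\ \liminf_n\ \max_{\tau\in H}E_\tau\,\ell(\hat\tau-\tau)\ge E\,\ell\{N(0,J^{-1})\}.$$

We construct such experiments from mixtures over $\mathcal N_n$, with $J$ arbitrarily close to $I_k$.

*Step 1: The available directions.* Let $\mathsf A$ consist of the functions $f_*(t_1)\in C_c^\infty$ with integral zero. Let $\mathsf B$ consist of the functions $g_*(t_2,t_3)\in C_c^\infty$ with $\int g_*\,dt_2\equiv0$. Let $\mathsf A_0\subset\mathsf A$ and $\mathsf B_0\subset\mathsf B$ be the subspaces with zero first moments. With $c$ ranging over $C_c^\infty(\mathbb R^p)$, let $\mathcal D_k$ be the linear span of the following functions:

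1. $c(X)f_*/f$ for $f_*\in\mathsf A$, and $c(X)g_*/g$ for $g_*\in\mathsf B$.
2. $g_*/g$ for $g_*\in C_c^\infty$ with total integral zero.
3. The products $c(X)f_*g_*/(fg)$. For $k=1$, allow all $(f_*,g_*)\in\mathsf A\times\mathsf B$. For $k=2$, allow $\mathsf A_0\times\mathsf B$ and $\mathsf A\times\mathsf B_0$. For $k=3$, allow none.

All are bounded by Assumption 4 and have conditional mean zero given $X$. We claim that
$$E(F\mid X)=0\ \text{ and }\ F\perp\mathcal D_k\quad\Longrightarrow\quad F\in\mathcal K_k.\tag{4}$$

Since $c$ is arbitrary and the spaces of test functions are separable, orthogonality to types 1 and 3 holds conditionally on almost every $x$. Fix such an $x$. Let $\mathcal U$ be the centered subspace of $L^2(f)$. Let $\mathcal V$ be the subspace of $L^2(g)$ orthogonal to all functions of $W$.

Elements of $L^2(f)$ and $L^2(g)$ are locally integrable. Testing against partial derivatives shows that a function orthogonal to $\mathsf A/f$ is constant, and a function orthogonal to $\mathsf B/g$ depends only on $t_3$. Hence $\mathsf A/f$ is dense in $\mathcal U$, and $\mathsf B/g$ is dense in $\mathcal V$. A dense subspace meets a closed subspace of finite codimension densely. So $\mathsf A_0/f$ is dense in $\mathcal U\ominus\operatorname{span}(\varepsilon_U)$, and $\mathsf B_0/g$ is dense in $\mathcal V\ominus\operatorname{span}(R)$.

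Type 1 now gives $E(F\mid U,X)=0$ and $E(F\mid Z,X)=E(F\mid W,X)$. Type 2 then shows that $E(F\mid W)$ is constant, hence zero. Thus $F\in\mathcal K_3$. At each $x$, its $\mathcal K'$ component lies in $\mathcal U\otimes\mathcal V$. The functions of type 3 belong to $\mathcal K'$. They force this component to vanish if $k=1$, and to lie in $\operatorname{span}(\varepsilon_U)\otimes\operatorname{span}(R)$ if $k=2$. This proves (4).

The coordinates of $S^{(k)}-S$ are conditionally centered and orthogonal to $\mathcal K_k$. By (4), they lie in the closure of $\mathcal D_k$. We can therefore choose $s\in\mathcal D_k^q$ such that $J=E\{(S+s)(S+s)^{\mathsf T}\}$ is arbitrarily close to $I_k$.

We can also make $J$ nonsingular by multiplying $s$ by a scalar close to one. Indeed, the determinant is a polynomial in that scalar, and it is nonzero at zero because $E(SS^{\mathsf T})\succeq I_3$. Write
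$$s=\dot f/f+\dot g/g+\sum_{l}c_l(X)f_lg_l/(fg),$$
where the first two terms collect types 1 and 2, the sum is finite, and the $c_l$ take values in $\mathbb R^q$.

*Step 2: The perturbed laws.* If $k=1$, choose $\alpha'=\beta'\in(\alpha,p/4)$. If $k=2$, choose $\alpha'>\alpha$ and $\beta'>\beta$ with $\alpha'\ge\beta'$ and $\alpha'+\beta'<p/2$. If $k=3$, there are no product terms, and any $\alpha'=\beta'\in(0,p/4)$ will do. Put
$$h_*=n^{-1/\{2(\alpha'+\beta')\}},\qquad\rho_1=h_*^{\alpha'},\qquad\rho_2=h_*^{\beta'}.$$
Then $\rho_1\le\rho_2$, $\rho_1\rho_2=n^{-1/2}$ and $nh_*^p\to0$.

Cover $\mathcal X$ by the cells of a grid of side $h_*$ that meet it. Choose a smooth $\chi_n$, with values in $[0,1]$, that vanishes near the cell boundaries and outside these cells. Require it to equal one on a fraction $1-O(1/\log n)$ of each cell, with $j$th derivatives $O\{(\log n/h_*)^j\}$. Let $\xi_l(x)$ be a random sign that is constant on cells, uniform, and independent across cells and across $l$. Define
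$$\begin{aligned}
f_{\tau,\xi}&=f+n^{-1/2}\tau^{\mathsf T}\dot f+\chi_n\textstyle\sum_l\xi_l\mu_lf_l,\\
g_{\tau,\xi}&=g+n^{-1/2}\tau^{\mathsf T}\dot g+\chi_n\textstyle\sum_l\xi_l\nu_lg_l .
\end{aligned}$$
One of $\mu_l,\nu_l$ equals $\rho_2$ and the other equals $\rho_1\tau^{\mathsf T}c_l(x)$. For $k=2$, give $\rho_2$ to the factor with zero first moments. Let $Q_{\tau,\xi}$ keep the law of $X$ and set $Y=O_0e^{A(\tau/\sqrt n)}T'$, where $T'$ has conditional density $f_{\tau,\xi}g_{\tau,\xi}$.

We check that, for fixed $\tau$ and large $n$, every $Q_{\tau,\xi}$ lies in $\mathcal N_n$ and has coordinate $\tau/\sqrt n$.

The perturbations have integral zero, fixed compact support in $t$, and vanishing amplitude. So the new densities lie between $1/2$ and $3/2$ times the old ones. Their gradients in $t$ change by bounded, compactly supported functions, so Assumption 2 is preserved. Condition 2 holds by construction. Condition 1 holds because only type 2 changes the law of $W$, and it does so in the same way for every $x\in\mathcal X$. The total variation distance to $P$ is $O(\rho_2+n^{-1/2})=o(\delta_n)$; the rotation is controlled by (5) below.

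For Assumption 3, note that $\|\xi_l\chi_n\|_{\gamma,B}\le C(\log n/h_*)^\gamma$ for each $\gamma>0$. The oscillating terms that change the mean have amplitude $O(h_*^{\alpha'})$, and all of them have amplitude $O(h_*^{\beta'})$. Before rotation, the mean therefore changes by $o(1)$ in the $\alpha$ norm. Each of the two factors of the characteristic function changes by $o(1)$ in the $\beta$ norm, uniformly in the frequency. The conditional fourth central moment changes by $o(1)$. The product bound of Section 2.1 and the rotation invariance of Assumption 3 now give that assumption with $L'$. Thus $(Q_{\tau,\xi},\tau/\sqrt n)$ is admissible for any choice of signs.

It remains to show that any admissible sequence eventually satisfies Assumption 1 with target frame $O_n$. By Lemma 2, a competing decomposition must have the true dimensions and come from $O_ne^{A(\vartheta_n)}$ with $\vartheta_n\to0$. The map $G_{3,Q_n}$ vanishes at both frames, so $D\vartheta_n=o(\|\vartheta_n\|)$, with $D$ taken for $k=3$. This $D$ is injective because $I_3$ is nonsingular. Hence $\vartheta_n=0$ eventually.

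*Step 3: Local asymptotic normality.* Let $\mathbb Q_{n,\tau}=E_\xi Q_{\tau,\xi}^{\,n}$. Given the regressors, this mixture is a product over cells. Write $H$ for Hellinger distance, and put
$$\iota(x)=E\{(1+\|T\|^2)(1+\|\phi\|^2)\mid X=x\},$$
which is integrable. For $F=\sqrt\eta$ or $F=\sqrt{f_{\tau,\xi}g_{\tau,\xi}}$, and skew-symmetric $A$, we have the $L^2$ identity
$$F(e^{-A}\,\cdot)-F=-\int_0^1(At\cdot\nabla F)(e^{-vA}\,\cdot)\,dv.\tag{5}$$
Hence rotation by $A(\tau/\sqrt n)$ moves each of these conditional densities by at most $C\iota(x)/n$ in $H^2$. Since rotations act continuously on $L^2$, (5) also shows that the rotated $\eta$ is differentiable in quadratic mean, with score $S$.

Consider a cell containing $N\ge2$ observations. Before rotation, its mixture density relative to $\prod_i\eta$ is an average $L_\tau$ of products of $2N$ factors of the form $1+e_1+e_2+e_3$. Here $e_1=O(\rho_1)$ and $e_2=O(\rho_2)$ are linear in the signs, and $e_3=O(n^{-1/2})$. The terms $e_1,e_3$ vanish at $\tau=0$, while $e_2$ does not depend on $\tau$.

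Expand $L_\tau-L_0$. A term consisting of a single $e_1$ averages to zero. Every other term is $O(\rho_1\rho_2+n^{-1/2})=O(n^{-1/2})$. Therefore
$$|L_\tau-L_0|\le C\,16^Nn^{-1/2},\qquad L_0\ge4^{-N}.$$
We add the rotation using the triangle inequality, rotation invariance of $H$ and convexity of $H^2$. The laws of the cell under $\tau$ and under $0$ then satisfy
$$H^2\le\frac Cn\Big\{1024^N+\sum_{i\in\text{cell}}\iota(X_i)\Big\}.$$

Each cell has probability $\pi\le Ch_*^p$, so $E(1024^N;\,N\ge2)\le C(n\pi)^2$. Given $X_i$, observation $i$ shares its cell with probability at most $Cnh_*^p$. The expected sum of $H^2$ over cells with $N\ge2$ is thus $O(nh_*^p)=o(1)$. Their joint likelihood ratio tends to one in probability.

An observation alone in its cell has, before rotation, the conditional density
$$\bar\eta_\tau=(f+n^{-1/2}\tau^{\mathsf T}\dot f)(g+n^{-1/2}\tau^{\mathsf T}\dot g)+n^{-1/2}\chi_n^2\sum_l\tau^{\mathsf T}c_l\,f_lg_l .$$
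Thus $\bar\eta_0=\eta$, and $\sqrt n(\bar\eta_\tau/\eta-1)$ is bounded and tends to $\tau^{\mathsf T}s$ in probability. By (5), the rotated $\bar\eta_\tau$ satisfies the hypothesis of (L1) with $F=\tau^{\mathsf T}(S+s)$.

Its conditional squared Hellinger distance from $\eta$ is at most $C\iota(x)/n$. Hence, under $P^n$, deleting the observations that share a cell changes its log likelihood ratio by $o_p(1)$. The regressors and the remaining responses have the same joint law under $P^n$ and $\mathbb Q_{n,0}$. It follows that, under $\mathbb Q_{n,0}$,
$$\log\frac{d\mathbb Q_{n,\tau}}{d\mathbb Q_{n,0}}=\tau^{\mathsf T}\Gamma_n-\tfrac12\tau^{\mathsf T}J\tau+o_p(1),\qquad \Gamma_n=n^{-1/2}\sum_{i\text{ alone}}(S+s)_i .$$
Here $\Gamma_n\to N(0,J)$ in law. Indeed, $E(S+s\mid X)=0$, so under $P^n$ the omitted part of the normalized sum has variance $O(nh_*^p)$.

*Step 4: Conclusion.* Apply (L2) to $\hat\tau=\sqrt n\,\hat\theta$. A risk under $\mathbb Q_{n,\tau}$ is an average of risks under laws in $\mathcal N_n$ with coordinate $\tau/\sqrt n$. Therefore
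$$\liminf_n\ \sup_{Q\in\mathcal N_n}E_Q\,\ell\big(\sqrt n\{\hat\theta-\theta(Q)\}\big)\ge E\,\ell\{N(0,J^{-1})\}.$$
Now let $J\to I_k$. If $I_k$ is nonsingular, this is the required lower bound. If $I_k$ is singular, then $\|N(0,J^{-1})\|\to\infty$ in probability, and the loss $\ell(v)=\min\{1,(\|v\|-M)_+\}$ gives the last assertion. ∎

## References

[1] Brudnyi, Yu. A. (1970). A multidimensional analog of a theorem of Whitney. *Math. USSR-Sb.* 11.

[2] Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16.

[3] Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* 34.

[4] Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica* 20.

[5] Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50.

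[6] Gretton, A., Bousquet, O., Smola, A. and Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. *Algorithmic Learning Theory*.

[7] Jacobson, T. (2025). Nonparametric envelopes for flexible response reduction. arXiv:2509.07248.

[8] Ma, L., Kang, H. and Liu, L. (2022). Semiparametric efficient dimension reduction in multivariate regression with an inner envelope. arXiv:2205.11573.

[9] Ma, L., Wang, J., Chen, H. and Liu, L. (2024). Semiparametrically efficient method for enveloped central space. *J. Amer. Statist. Assoc.* 119.

[10] Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[11] Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.

[12] Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

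[13] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

[14] Starck, V. (2025). Estimation of independent component analysis systems. arXiv:2511.04273.

[15] Su, Z. and Cook, R. D. (2012). Inner envelopes: efficient estimation in multivariate linear regression. *Biometrika* 99.

[16] Triebel, H. (1983). *Theory of Function Spaces*. Birkhäuser.

[17] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[18] Zhang, K., Peters, J., Janzing, D. and Schölkopf, B. (2011). Kernel-based conditional independence test and application in causal discovery. *Uncertainty in Artificial Intelligence*.

[19] Zhang, X., Lee, C. E. and Shao, X. (2020). Envelopes in multivariate regression models with nonlinearity and heteroscedasticity. *Biometrika* 107.
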